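\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\w{\mathbf{w}}
\def\p{\mathbf{p}}
\def\q{\mathbf{q}}
\def\m{\mathbf{m}}
\def\e{\mathbf{e}}
\def\E{\mathbb{E}}
\def\reals{\mathbb{R}}
\def\H{\mathcal{H}}
\def\O{\mathcal{O}}
\def\F{\mathcal{F}}
\def\A{\mathcal{A}}
\def\X{\mathcal{X}}
\def\eps{\varepsilon}
\newcommand{\kl}{\textnormal{KL}}
\newcommand{\err}{\textnormal{err}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}

\title{What a Collaborative Mechanism Can Learn\\ from a Strategic Crowd}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Crowdsourced Learning Mechanism (CLM) of Abernethy and Frongillo pays participants for improving a public hypothesis. Participants who bid repeatedly may prefer to bluff or wait, so it is not clear what the mechanism learns. We show that a one-step progress bound, of the kind used to analyze stochastic gradient descent, carries over with the same constants to every Nash equilibrium, for any loss, prior and trading schedule. For least squares, every equilibrium attains the rate of the pooled data. We then show that the CLM is complete: if any mechanism with bounded payments solves a learning problem in all its approximate equilibria, given participants with independent samples from a common source, then so does the log-loss CLM followed by a decoder, with polynomial overhead. Under a known input distribution, with one example per participant and one test example, the concept classes that can be crowdsourced are exactly those that can be learned from statistical queries.
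\end{abstract}

\section{Introduction}

Abernethy and Frongillo \cite{AF11} proposed replacing prize competitions in machine learning by a market in hypotheses. Their \emph{Crowdsourced Learning Mechanism} (CLM) displays a hypothesis, lets anyone change it, and pays for each change the amount by which it lowers the loss on held-out data. Their aim was a final hypothesis that reflects everything the crowd knows. What they proved is that someone who knows the true distribution makes the most from a bid by moving to an optimal hypothesis. In a real crowd each participant has only a little data and may bid many times. This leaves three questions.

\paragraph{Does the mechanism learn when participants look ahead?} A bid reveals information to rivals. A participant may therefore hold back, or damage the hypothesis in order to be paid for repairing it later.

\paragraph{Does it combine the knowledge of specialists?} One motivation in \cite{AF11} was that each expert could work on the part of the problem she knows. But a specialist may have no competitor to hurry her, and her data may be useful only together with someone else's.

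\paragraph{Could another mechanism learn more?} A host could use leaderboards, private messages, or payments that compare participants with each other. We would like to know which problems can be crowdsourced at all, and whether paying for improvement is enough to solve them.

\medskip
We answer these questions for risk-neutral participants whose budgets do not bind. First, if one participant's data always allow a certain amount of progress, then every equilibrium satisfies the bound obtained by taking those steps in sequence (Theorem~\ref{thm:transfer}). For regression in a $d$-dimensional space under a known input distribution, with $n$ examples spread over the crowd, this gives excess risk at most $d/n$. The constant is optimal even for a learner holding all the data (Theorem~\ref{thm:labels}). Second, if the instances are divided arbitrarily among specialists, a long enough market comes within a factor of two of pooled least squares (Theorem~\ref{thm:specialists}).

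Our central result answers the third question. We define a quantity $\kappa$ for any learning problem. Every mechanism needs stakes at least $1/\kappa$ times a participant's cost of effort in order to rule out bad equilibria, and the log-loss CLM succeeds with a ratio of order $1/\kappa^2$ (Theorem~\ref{thm:complete}). For classification under a known input distribution, it follows that crowdsourcing is polynomially equivalent to learning from statistical queries (Theorem~\ref{thm:sq}). These general lower bounds require a positive cost of effort. For parities we show that looking ahead is an obstacle even when effort is free: a strategic crowd may have to be exponentially larger than a myopic one (Proposition~\ref{prop:wait}).

The closest earlier work concerns strategic trading in market scoring rules \cite{H03}. Ostrovsky \cite{O12} proved that every equilibrium of an infinite, discounted market aggregates information about a separable security in the limit. That theorem gives no rate. Chen et al.\ \cite{C10} found truthful play under the log rule when signals are independent given the outcome, and bluffing under other structures. Chen and Waggoner \cite{CW16} showed that strict strong substitutes lead to immediate revelation and strict strong complements to maximal delay, and applied this to CLMs. Training sets need not be substitutes, and they are independent given the unknown distribution, not given the test data. Rates of agreement and aggregation are known for agents who follow a prescribed protocol \cite{A05,FNW23,KS23,Co25,KRR25}, and markets have been related to learning algorithms under specified trading behavior \cite{FDR12,AKLS14}. We know of no earlier finite-sample learning rate for all equilibria without a substitutes condition, and of no earlier completeness theorem for these mechanisms.

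\paragraph{Layout:} Section~\ref{sec:game} defines the game and proves the transfer theorem. Section~\ref{sec:compression} applies it to the compression market of \cite{AF11}, and Section~\ref{sec:complete} shows that this market is complete. Section~\ref{sec:examples} treats regression, specialists and classification.

\paragraph{Notation:} We write $\Delta(S)$ for the distributions on a finite set $S$, $\kl(\p;\q)$ for relative entropy, and $\e_x$ for the point mass at $x$. Logarithms are natural. The symbol $\E_\nu$ denotes expectation when the state $\theta$ is drawn from $\nu$. Strategies are Borel measurable and may be randomized.

\section{Strategic Participants in a CLM}\label{sec:game}

We first describe the game that a CLM induces. We then bound the quality of its equilibria without solving for any of them.

\subsection{The Game}

An unknown \emph{state} $\theta\in\Theta$ is drawn from a common prior $\pi$, which the host need not know. Given $\theta$, the \emph{signals} $S_1,\dots,S_N$ of the $N$ participants and the \emph{test data} $X\in\O$ are independent. A signal will usually be a training set. The crowd is \emph{homogeneous} if all signals have the same conditional law, and we then write $S$ for a generic signal. We take $\Theta$, $\O$ and the signal sets to be finite.

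The hypothesis space $\H$ is a compact subset of a Euclidean space, and the loss $L:\H\times\O\to[0,\infty]$ is continuous. The initial hypothesis $\w_0$ has finite loss on every outcome. The \emph{excess risk} of $\w$ is
\[
r(\w,\theta):=\E[L(\w;X)\mid\theta]-\min_{\w'\in\H}\E[L(\w';X)\mid\theta],
\]
which we abbreviate to $r(\w)$.

\begin{definition}
In the \emph{$L$-CLM game}, at each round $t=0,1,\dots$ a \emph{scheduler} either closes the market or calls a participant. That participant posts some $\w_{t+1}\in\H$, for which she later receives $L(\w_t;X)-L(\w_{t+1};X)$. She may \emph{pass}, earning zero, by reposting $\w_t$. The market closes at round $T$, and $X$ is then revealed. A strategy profile is a \emph{$\delta$-equilibrium} if no participant can raise her expected total profit by more than $\delta$ by changing her strategy.
\end{definition}

The scheduler may use the public history and its own coins. We require only that $T$ is bounded and that everyone is called, with first calls in the order $1,\dots,N$. In particular a participant need never know which turn is her last. We consider profiles whose posted hypotheses have finite expected loss, so that profits are defined.

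Let $\F_t$ be the public history just before the bid of round $t$, including the scheduler's decision in that round. For a stopping time $s$, let $t_j(s)$ be the first round from $s$ onward in which $j$ is called. We call $t_j:=t_j(0)$ her \emph{entry time}.

\paragraph{The meaning of $\delta$.} Nash equilibria are the case $\delta=0$. Positive $\delta$ models costly effort. Suppose payments are multiplied by $B$, and each participant privately decides before play whether to pay $c$ to see her signal. Every Nash equilibrium of that game induces a $(c/B)$-equilibrium of ours, since any deviation is available at cost $c$. So $1/\delta$ is the ratio of stakes to effort. The profiles used in Theorem~\ref{thm:price} and Lemma~\ref{lem:silent} are exact equilibria of the costly game whenever $c/B$ is at least the stated $\delta$.

\paragraph{Existence.} If $L$ is finite and the scheduler ignores the bids, then $\delta$-equilibria exist for all $\delta>0$. Take a Nash equilibrium of the game restricted to a fine finite net of $\H$ containing $\w_0$, and let participants respond to any other bid as they would to its nearest net point.

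\subsection{From One Step to Every Equilibrium}

A participant can always \emph{cash out}, by making one last bid and passing thereafter. Ostrovsky \cite{O12} uses this deviation to bound a trader's continuation value. We sum it over the crowd, as in smoothness arguments for the price of anarchy \cite{R15}.

\begin{lemma}\label{lem:cash}
Fix a $\delta$-equilibrium and a stopping time $s\le T$. Let $J$ be a set of participants who are sure to be called from round $s$ onward. For $j\in J$, let $g_j\in\H$ be a function of $\F_{t_j(s)}$ and $S_j$. Then
\[
\sum_{j\in J}\E\bigl[r(\w_{t_j(s)})-r(g_j)\bigr]\;\le\;\E\bigl[r(\w_s)-r(\w_T)\bigr]+N\delta .
\]
This holds even if the signals are correlated with each other given $\theta$.
\end{lemma}
\begin{proof}
Given $\theta$, the test data are independent of the play. So the expected profit of a bid is the expected drop in $r$. Let $V_j$ be the expected profit of $j$ from round $s$ onward. Profits telescope, so $\sum_jV_j=\E[r(\w_s)-r(\w_T)]$.

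A participant $j\in J$ could follow her strategy before $s$, post $g_j$ at $t_j(s)$, and then always pass. This leaves the play before that bid unchanged. Hence $V_j\ge\E[r(\w_{t_j(s)})-r(g_j)]-\delta$. A participant $j\notin J$ could pass from $s$ onward, so $V_j\ge-\delta$. Now sum over $j$.
\end{proof}

For $\nu\in\Delta(\Theta)$, define the Bayes excess risk without and with the signal of participant $i$:
\[
R(\nu):=\min_{\w}\E_\nu\, r(\w),\qquad R_i^+(\nu):=\min_{g}\E_\nu\, r(g(S_i)).
\]

\begin{theorem}\label{thm:transfer}
Suppose $\lambda_i\in[0,1]$ and $\rho_i:\Theta\to\reals$ satisfy
\begin{equation}\label{eq:step}
R_i^+(\nu)\le(1-\lambda_i)R(\nu)+\E_\nu\rho_i\qquad\text{for all $i$ and $\nu$.}
\end{equation}
Let $b_0=\E_\pi r(\w_0)$ and $b_i=(1-\lambda_i)b_{i-1}+\E_\pi\rho_i$. Then, for every scheduler, every $\delta$-equilibrium satisfies $\E\, r(\w_T)\le b_N+N\delta$.
\end{theorem}
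\begin{proof}
Let $\nu_i$ be the law of $\theta$ given $\F_{t_i}$. That history is generated by $S_1,\dots,S_{i-1}$ and independent coins, so $S_i$ is independent of it given $\theta$. Let $g_i$ be the Bayes optimal hypothesis given $\F_{t_i}$ and $S_i$. Put $a_i=\E\,r(\w_{t_i})$ and $c_i=\E\,r(g_i)=\E R_i^+(\nu_i)$. We have $\E R(\nu_i)\le a_i$ and $\E\nu_i=\pi$, so \eqref{eq:step} gives
\[
c_i\le(1-\lambda_i)a_i+\E_\pi\rho_i .
\]

The sequence $a_i$ need not decrease, because participants may bluff or wait. We track instead
\[
z_i:=\E\,r(\w_T)-N\delta+\sum_{j=i}^N(a_j-c_j),\qquad i=1,\dots,N+1 .
\]
Lemma~\ref{lem:cash}, with $s=t_i$ and $J=\{i,\dots,N\}$, says that $z_i\le a_i$ for $i\le N$. Therefore
\[
z_{i+1}=z_i-a_i+c_i\le z_i-\lambda_ia_i+\E_\pi\rho_i\le(1-\lambda_i)z_i+\E_\pi\rho_i .
\]
Since $z_1\le a_1=b_0$, induction gives $z_{N+1}\le b_N$, which is the claim.
\end{proof}

Condition \eqref{eq:step} holds whenever some update rule $U_i$ satisfies
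\[
\E[r(U_i(\w,S_i))\mid\theta]\le(1-\lambda_i)\,r(\w,\theta)+\rho_i(\theta)\qquad\text{for all $\w$ and $\theta$,}
\]
as we see by applying $U_i$ to the Bayes hypothesis. In that case the proof also works with $g_i=U_i(\w_{t_i},S_i)$. It then needs only that nobody gains more than $\delta$ by running $U_i$ once on entry and leaving, or by leaving when someone else enters. Neither deviation requires Bayesian computation.

We will mostly use the following form of the theorem.

\begin{corollary}\label{cor:rate}
Suppose $A:\Theta\to\reals$ and $c,n_1,\dots,n_N>0$ satisfy
\[
R_i^+(\nu)-\E_\nu A\le(1-\eta)^2\bigl(R(\nu)-\E_\nu A\bigr)+c\eta^2/n_i
\]
for all $i$, all $\nu$ and all $\eta\in[0,1]$. Then every $\delta$-equilibrium satisfies
\[
\E\,r(\w_T)\le\E_\pi A+\frac{c}{n_1+\dots+n_N}+N\delta .
\]
\end{corollary}
\begin{proof}
Take $\eta_i=n_i/(n_1+\dots+n_i)$, $\lambda_i=1-(1-\eta_i)^2$ and $\rho_i=\lambda_iA+c\eta_i^2/n_i$. Since $\eta_1=1$, induction gives $b_i=\E_\pi A+c/(n_1+\dots+n_i)$ for $i\ge1$.
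\end{proof}

\subsection{The Price of Learning with a Given Loss}

For a homogeneous crowd, one-step analysis is essentially tight. Here $R(\nu)$ is the value of learning $\theta$, and $R(\nu)-R^+(\nu)$ is the value of one signal. Let $\Gamma(\eps)$ be the least $\Gamma\ge0$ such that
\[
R(\nu)-\eps\le\Gamma\cdot\bigl(R(\nu)-R^+(\nu)\bigr)\qquad\text{for all }\nu,
\]
with $\Gamma(\eps)=\infty$ if there is none. Call a number $C$ \emph{achievable at accuracy $\eps$} if some crowd size $N$ guarantees $\E\,r(\w_T)\le\eps+C\delta$ for all priors, schedulers, $\delta\ge0$ and $\delta$-equilibria. Let $r_0=\max_\theta r(\w_0,\theta)$.

\begin{theorem}\label{thm:price}
Let $0<\eps\le r_0$. Every $C$ achievable at accuracy $\eps$ is at least $\Gamma(\eps)$. If $\Gamma(\eps/2)<\infty$, then $C=\lceil\max\{1,\Gamma(\eps/2)\}\log(2r_0/\eps)\rceil$ is achievable, with $N=C$.
\end{theorem}
\begin{proof}
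Take any prior $\nu$ and call each participant once. Let everyone post the Bayes hypothesis for $\nu$ regardless of her signal. The history is uninformative, so this is a $\delta$-equilibrium for $\delta=R(\nu)-R^+(\nu)$. Its excess risk is $R(\nu)$, which gives $C\ge\Gamma(\eps)$.

Conversely, \eqref{eq:step} holds with $\lambda=1/\max\{1,\Gamma(\eps/2)\}$ and $\rho=\lambda\eps/2$. Then $b_N\le\eps/2+e^{-\lambda N}r_0\le\eps$.
\end{proof}

\section{Warm-up: Compression with a Strategic Crowd}\label{sec:compression}

In the first example of \cite{AF11}, a firm wants a code for a source with unknown distribution $\p$ on an alphabet $\O$. The \emph{compression CLM} has $\H=\Delta(\O)$, $L(\q;X)=-\log\q(X)$ and uniform $\w_0$. It is Hanson's logarithmic market scoring rule. The firm pays at most $\log|\O|$ in total, and $r(\q)=\kl(\p;\q)$ is the redundancy of the code.

\begin{proposition}\label{prop:compression}
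If each participant has seen one character from the source, then every $\delta$-equilibrium satisfies $\E\,\kl(\p;\w_T)\le2|\O|/N+N\delta$.
\end{proposition}
\begin{proof}
Fix $\nu$ and let $\m=\E_\nu\p$, so that $R(\nu)=\E_\nu\kl(\p;\m)$. Consider moving from $\m$ to $(\m+\lambda\e_S)/(1+\lambda)$. Given $\p$, the expected improvement is
\begin{align*}
-\log(1+\lambda)+\sum_x\p(x)^2\log\Bigl(1+\frac{\lambda}{\m(x)}\Bigr)
&\ge\lambda\sum_x\p(x)\Bigl(\frac{\p(x)}{\m(x)+\lambda/2}-1\Bigr)\\
&\ge\lambda\,\kl(\p;\m)-\lambda\sum_x\p(x)\log\Bigl(1+\frac{\lambda}{2\m(x)}\Bigr).
\end{align*}
The sums run over the support of $\p$. The first line uses $u/(1+u/2)\le\log(1+u)\le u$ for $u\ge0$, and the second uses $u-1\ge\log u$. Averaging over $\nu$ gives $R-R^+\ge\lambda R-\lambda^2|\O|/2$. Now put $\lambda=1-(1-\eta)^2\le2\eta$, and apply Corollary~\ref{cor:rate} with $A=0$, $n_i=1$ and $c=2|\O|$.
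\end{proof}

A firm holding all $N$ characters has minimax redundancy asymptotic to $(|\O|-1)/(2N)$ \cite{BS04}. In the worst case, then, strategic behavior costs asymptotically at most a factor of four. The firm needs to observe only one character itself.

\section{The Compression Market Is Complete}\label{sec:complete}

Many mechanisms for buying unverifiable information compare reports with each other or with a small amount of ground truth. A familiar difficulty is that they have equilibria in which the reports carry no useful information \cite{JF09,GWL16}. We show that, up to polynomial factors, this is the only obstacle to crowdsourcing.

Throughout this section the crowd is homogeneous. The host must choose an \emph{answer} $a$ from a finite set $\A$, and suffers an error $\ell(a,\theta)\in[0,1]$. The function $\ell$ is arbitrary.

\begin{definition}
A \emph{mechanism} is a finite extensive-form game with perfect recall, for any number of participants, which ends with an answer and a payment to each participant. All payments lie in a fixed interval of length one. The host's moves may depend on $X$ at any stage. The moves available to a participant do not depend on her signal. The problem is \emph{$(\eps,\delta_0)$-crowdsourceable}, for $0<\delta_0\le1$, if for every prior some mechanism has expected error at most $\eps$ in all its $\delta_0$-equilibria.
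\end{definition}

This definition covers leaderboards, peer comparisons and private messages, and it lets the mechanism be tailored to the prior. It excludes certified data.

For a prior $\nu$, let $\err(\nu):=\min_{h:\O\to\A}\E_\nu\,\ell(h(X),\theta)$ be the error of a host who works alone. Let $D(\nu)$ be the total variation distance between the law of $(S,X)$ under $\nu$ and the product of its marginals. Define
\[
\kappa(\eps):=\inf\{D(\nu):\ \err(\nu)>\eps\},
\]
with the convention $\inf\emptyset=1$. Thus $\kappa$ is large if, whenever the host needs help, a single participant knows something about the test data. Since $\err\le1$, whenever $\kappa(\eps)>0$ we have
\begin{equation}\label{eq:kappa}
\err(\nu)\le\eps+D(\nu)^2/\kappa(\eps)^2\qquad\text{for all }\nu.
\end{equation}

\begin{lemma}\label{lem:silent}
Under prior $\nu$, every mechanism has a $D(\nu)$-equilibrium with expected error at least $\err(\nu)$.
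\end{lemma}
\begin{proof}
Remove the signals and draw $X$ from its marginal law. The resulting finite game has a Nash equilibrium. Play it in the original game, ignoring the signals. The answer is then generated from $X$ and independent coins, so its expected error is at least $\err(\nu)$.

Suppose one participant deviates, and let $u(s,x)$ be her expected payment when her signal is $s$ and $X=x$. Under the product of the marginals, the mean of $u$ is the payoff of a mixed strategy in the game without signals. It is therefore at most her equilibrium payoff. Since $u$ takes values in an interval of length one, its mean under the true law is larger by at most $D(\nu)$.
\end{proof}

\begin{theorem}\label{thm:complete}
Fix a learning problem and $\eps\ge0$, and write $\kappa=\kappa(\eps)$.
\begin{enumerate}
\item[(i)] If the problem is $(\eps,\delta_0)$-crowdsourceable, then $\kappa\ge\delta_0$.
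\item[(ii)] If $\kappa>0$, there are \emph{decoders} $K_\q:\O\to\Delta(\A)$, indexed by $\q\in\Delta(\O)$, with the following property. Run the compression CLM, let $\q$ be the hypothesis on display at the entry time of a uniformly random participant, and draw the answer from $K_\q(X)$. For every prior, scheduler and $\delta$-equilibrium, the expected error is at most
\[
\eps+\frac1{2\kappa^2}\Bigl(\frac{\log|\O|}{N}+\delta\Bigr).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) If $\err(\nu)>\eps$, then Lemma~\ref{lem:silent} forces $D(\nu)>\delta_0$.

(ii) The host knows neither the prior nor the strategies, and $\q$ may be a bluff. We therefore build a decoder whose error is controlled by the profit available to a new entrant. If the public belief is $\nu$ and $\q$ is on display, her optimal cash-out earns
\[
G(\nu,\q):=\E_\nu[-\log\q(X)]-H_\nu(X\mid S),
\]
where $H_\nu(X\mid S)$ is conditional entropy. The first term is at least the entropy of $X$. So $G(\nu,\q)$ is at least the mutual information of $S$ and $X$, and Pinsker's inequality gives $G(\nu,\q)\ge2D(\nu)^2$. By \eqref{eq:kappa}, for every $\nu$ and $\q$,
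\[
\min_{K:\O\to\Delta(\A)}\Bigl\{\E_\nu\E_{a\sim K(X)}\ell(a,\theta)-\frac{G(\nu,\q)}{2\kappa^2}\Bigr\}\le\eps .
\]

Fix $\q$. The priors with $G(\nu,\q)<\infty$ form a face of $\Delta(\Theta)$. On that face the expression in braces is continuous and linear in $K$. It is also concave in $\nu$, because conditional entropy is concave in the joint law. By the minimax theorem there is a single $K_\q$ with
\begin{equation}\label{eq:decoder}
\E_\nu\E_{a\sim K_\q(X)}\ell(a,\theta)\le\eps+\frac{G(\nu,\q)}{2\kappa^2}\qquad\text{for all }\nu .
\end{equation}
Off that face the inequality is trivial. Choosing the solution of least Euclidean norm makes $\q\mapsto K_\q$ measurable.

Now fix a $\delta$-equilibrium, and let $\nu_i$ be the law of $\theta$ given $\F_{t_i}$. Given that history, $(\theta,S_i,X)$ is distributed as $(\theta,S,X)$ is under $\nu_i$. Lemma~\ref{lem:cash}, with $s=0$ and everyone cashing out optimally on entry, gives
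\[
\sum_{i=1}^N\E\,G(\nu_i,\w_{t_i})\le\E\,r(\w_0)+N\delta\le\log|\O|+N\delta .
\]
Apply \eqref{eq:decoder} to $(\nu_i,\w_{t_i})$, take expectations, and average over $i$.
\end{proof}

Thus if any mechanism achieves error $\eps$ in all $\delta_0$-equilibria, the compression CLM achieves error $\eps+\gamma$ in all $\gamma\delta_0^2$-equilibria, using $\lceil\log|\O|/(\gamma\delta_0^2)\rceil$ participants. The market does not depend on the task $\ell$. Only the decoder does, and we make no claim that it is efficiently computable.

\paragraph{Bounding the wagers.} The log loss is unbounded, but the result does not rely on this. For an integer $k\ge2$, restrict $\H$ to distributions whose entries are positive multiples of $1/(k|\O|)$. For every $\p$ there is such a $\q$ with $\q\ge(1-1/k)\p$ coordinatewise. Each cash-out therefore loses at most $1/(k-1)$, which is added to $\delta$ in the bound. With one turn per participant, payments lie in an interval of length $2\log(k|\O|)$. After rescaling, the CLM is itself a mechanism in the sense above.

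\paragraph{A problem that cannot be crowdsourced.} Let $\theta$ be a uniformly random parity function on $\{0,1\}^n$, let inputs be uniform, and let $\ell$ be classification error. Give each participant $k\ge1$ examples and the host $m\ge1$. Any $j$ random inputs are linearly independent except with probability $2^{j-n}$, and then their labels are uniform. Hence
\[
D\le2^{k+m-n}+2^{k-n}+2^{m-n}\le2^{k+m+1-n},\qquad\err\ge(1-2^{m-n})/2 .
\]
For $k=m=n/4$, five participants together determine $\theta$ with high probability. Yet every mechanism, with any number of participants, has a $2^{1-n/2}$-equilibrium whose error is nearly $1/2$.

\paragraph{Problems that can be crowdsourced.} Suppose $S$ and $X$ are single draws from the same distribution. A \emph{statistical query (SQ) algorithm} \cite{K98} submits functions $\phi:\O\to[-1,1]$ and receives $\E[\phi(X)\mid\theta]$ to within a tolerance $\tau\le1$. It may be adaptive and randomized. It has error $\eps$ if its expected error is at most $\eps$ for every $\theta$ and every valid way of answering.

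\begin{proposition}\label{prop:sq}
If an SQ algorithm with $M$ queries of tolerance $\tau$ has error $\eps$, then $\kappa(\eps+\gamma)\ge\gamma\tau^2/(2M)$ for all $\gamma\in(0,1]$.
\end{proposition}
\begin{proof}
Given $\nu$, answer each query by $\E_\nu\phi(X)$. The queries and the output are then independent of $\theta$. For each query,
\[
\operatorname{Var}_\nu\bigl(\E[\phi(X)\mid\theta]\bigr)=\operatorname{Cov}_\nu\bigl(\phi(S),\phi(X)\bigr)\le2D(\nu).
\]
By Chebyshev's inequality, all answers are valid except with probability $2MD(\nu)/\tau^2$. When they are valid, the run coincides with a run against the valid oracle that gives these answers when allowed and exact answers otherwise. So $\err(\nu)\le\eps+2MD(\nu)/\tau^2$.
\end{proof}

The converse fails in general, as a variant of the line problem of Feldman \cite{F17} shows. Let $p$ be an odd prime and fix a set $U$ of $(p-1)/2$ slopes. The state is a line in $\mathbb F_p^2$ with slope in $U$, the data are uniform points on it, and the task is to name the line. The points $S$ and $X$ always lie on a common line with slope in $U$. Points drawn from two different lines do so with probability at most $(1+|U|)/p\le2/3$. Hence $D(\nu)\ge\Pr[\theta\ne\theta']/3\ge\err(\nu)/3$ for independent $\theta,\theta'\sim\nu$, and $\kappa(\eps)\ge\eps/3$. So $O(\log p)$ participants suffice for any constant error.

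On the other hand, averaging a mean-zero function along lines of different slopes projects it onto mutually orthogonal subspaces. Under the uniform prior, $\E[\phi(X)\mid\theta]$ therefore has variance at most $1/|U|$. The argument above then shows that an SQ algorithm with error $1/2$ needs $M/\tau^2=\Omega(p)$.

\section{Equilibria for Typical Machine Learning Tasks}\label{sec:examples}

\paragraph{Regression over a ball.} The choice of hypothesis space matters. The regression CLM of \cite{AF11} uses squared loss and linear predictors in the unit ball. Take dimension one, input $x=1/2$, and labels $\pm1$ whose mean is $0.8$ with prior probability $0.95$ and is $0$ otherwise. After one example the posterior mean label exceeds $0.6$, so the optimal weight is always $1$. Thus $R=R^+>0$, and $\Gamma(\eps)=\infty$ for small $\eps$. With one example each, a crowd of any size has an exact equilibrium that learns nothing. This is an information cascade \cite{BHW92}. The other construction in \cite{AF11}, in which participants bet on the labels, avoids it.

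\paragraph{Betting on the labels.} Let $\mu$ be a known distribution with full support on a finite set $\X$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$. An example is a pair $(x,y)$ with $x\sim\mu$, $y\in[-1,1]$ and $\E[y\mid x,\theta]=f(x)$, where $f$ is determined by $\theta$. The \emph{label CLM} has $\H=[-1,1]^\X$, $\w_0=0$, and loss $(\w(x)-y)^2$ on one test example. Hence $r(\w)=\|\w-f\|^2$. Clipping to $[-1,1]$ never increases $r$, so we may analyze updates that leave $\H$.

\begin{theorem}\label{thm:labels}
Let participant $i$ hold $n_i\ge1$ independent examples, and let $n=\sum_in_i$. Every $\delta$-equilibrium of the label CLM satisfies, for every linear subspace $V\subseteq L^2(\mu)$,
\[
\E\|\w_T-f\|^2\le\E_\pi\dist(f,V)^2+\frac{\dim V}{n}+N\delta .
\]
\end{theorem}
\begin{proof}
Let $v_1,\dots,v_d$ be an orthonormal basis of $V$, and let $\Pi$ be the orthogonal projection onto $V$. Fix $\nu$, and put $\m=\E_\nu f$ and $u=f-\m$, so that $R(\nu)=\E_\nu\|u\|^2$. For an example $(x,y)$ let
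\[
Z=(y-\m(x))\sum_kv_k(x)v_k .
\]
Then $\E[Z\mid\theta]=\Pi u$. Also $\E_\nu[(y-\m(x))^2\mid x]$ is the conditional variance of $y$, which is at most one. So $\E_\nu\|Z\|^2\le d$.

Let $\bar Z$ be the average of $Z$ over the examples of participant $i$. Posting $\m+\eta\bar Z$ shows that
\begin{align*}
R_i^+(\nu)&\le\E_\nu\|u-\eta\Pi u\|^2+\eta^2d/n_i\\
&=(1-\eta)^2R(\nu)+\bigl(1-(1-\eta)^2\bigr)\E_\nu\|u-\Pi u\|^2+\eta^2d/n_i .
\end{align*}
The vector $u-\Pi u$ is $f-\Pi f$ minus its mean, so $\E_\nu\|u-\Pi u\|^2\le\E_\nu\dist(f,V)^2$. Apply Corollary~\ref{cor:rate} with $A=\dist(f,V)^2$ and $c=d$.
\end{proof}

The host never chooses $V$, so the market competes with the best feature space. The coefficient of $\dim V/n$ cannot be improved. If labels are $\pm1$ and $f$ is constant on each of $d$ cells of equal mass, a learner with all $n$ examples is estimating $d$ Bernoulli means. Its minimax risk is $(1-o(1))d/n$ as $n\to\infty$.

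\paragraph{Specialists.} Now let $\X=\{1,\dots,n\}$ with $\mu$ uniform, and partition $\X$ arbitrarily into blocks $B_1,\dots,B_N$. There is a vector of training labels $Y=f+\xi$, where $\E[\xi\xi^\top]\preceq\sigma^2I$. Participant $i$ knows the labels in $B_i$. She may know more, and here we allow the signals to be arbitrarily correlated with each other.

Set $s_0=0$ and $s_{k+1}=1+\max_jt_j(s_k)$. We say that the market lasts \emph{$K$ sweeps} if $s_K\le T$ always holds.

\begin{theorem}\label{thm:specialists}
Let $V$ be any subspace of dimension $d$, and let $A=\E_\pi\dist(f,V)^2$. If the label CLM lasts $K$ sweeps, then every $\delta$-equilibrium satisfies
\[
\E\|\w_T-f\|^2\le\rho+\frac NK+N\delta,\qquad\text{where }\rho:=A+\Bigl(\sqrt A+\sqrt{2\sigma^2d/n}\Bigr)^2 .
\]
\end{theorem}

If $f$ always lies in $V$, then $\rho=2\sigma^2d/n$. This is twice the risk of pooled least squares under independent noise of variance $\sigma^2$. Additional sweeps do not raise the host's worst-case cost.

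\begin{proof}
Write $|\cdot|$ for the Euclidean norm, so that $|\cdot|^2=n\|\cdot\|^2$ on $\reals^n$. Let $\Pi$ project onto $V$, and let $E_i$ project onto the coordinates in $B_i$. Put $\m_k=\E[f\mid\F_{s_k}]$ and $v_k=\E\,r(\m_k)$. Fix $k<K$ and consider the cash-out bids
\[
g_i=\m_k+\Pi E_i(Y-\m_k).
\]
We first show that
\begin{equation}\label{eq:smooth}
\sum_{i=1}^N\E\,r(g_i)\le(N-1)v_k+\rho .
\end{equation}

Let $u=f-\m_k$ and $z=Y-\m_k=u+\xi$. The map $\iota:x\mapsto(E_1x,\dots,E_Nx)$ is an isometry from $\reals^n$ into $(\reals^n)^N$. Let $\Pi_W$ be the orthogonal projection onto $W=V^N+\iota(V)$. The vector $\iota\Pi u$ lies in $W$, and $(\Pi E_iz)_i$ is the projection of $\iota z$ onto the subspace $V^N$ of $W$. Hence
\begin{align*}
\sum_i\bigl(|u|^2-|u-\Pi E_iz|^2\bigr)
&=2\,\Pi u\cdot z-\sum_i|\Pi E_iz|^2\\
&\ge2\,\iota\Pi u\cdot\Pi_W\iota z-|\Pi_W\iota z|^2\\
&=|\Pi u|^2-|\Pi_W\iota(z-\Pi u)|^2\\
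&\ge|u|^2-|u-\Pi u|^2-\bigl(|u-\Pi u|+|\Pi_W\iota\xi|\bigr)^2 .
\end{align*}
This holds for every realization, however $\m_k$ depends on the noise. The vector $u-\Pi u$ is $f-\Pi f$ minus its conditional mean, so $\E|u-\Pi u|^2\le nA$. The space $W$ exceeds $V^N$ by at most $d$ dimensions, so
\[
\E|\Pi_W\iota\xi|^2\le\sigma^2\tr(\iota^\top\Pi_W\iota)\le\sigma^2\Bigl(\sum_i\tr(E_i\Pi E_i)+d\Bigr)=2\sigma^2d .
\]
Taking expectations, using Minkowski's inequality and dividing by $n$ proves \eqref{eq:smooth}.

Now list the rounds $t_j(s_k)$ in increasing order. The first is $s_k$. The hypothesis on display at each of the others is $\F_{s_{k+1}}$-measurable, so its expected excess risk is at least $v_{k+1}$. Thus
\[
\sum_j\E\,r(\w_{t_j(s_k)})\ge\E\,r(\w_{s_k})+(N-1)v_{k+1}.
\]
Combine this with \eqref{eq:smooth} and with Lemma~\ref{lem:cash} at $s=s_k$. The term $\E\,r(\w_{s_k})$ cancels, leaving
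\[
\E\,r(\w_T)\le\rho+(N-1)(v_k-v_{k+1})+N\delta .
\]
Average over $k=0,\dots,K-1$, and use $v_0\le1$ and $v_K\ge0$.
\end{proof}

\paragraph{Classification.} Return to a general known $\mu$, and let the state be a concept $f$ in a class $\Theta\subseteq\{\pm1\}^\X$. Each participant holds one example $(x,f(x))$, and so does the host. Answers are classifiers $h\in\{\pm1\}^\X$, with error $\ell(h,f)=\Pr_\mu[h\ne f]$. Note that $\ell(\operatorname{sign}\w,f)\le\|\w-f\|^2$.

In this setting Proposition~\ref{prop:sq} has a converse, and no decoder is needed. The proof adapts two ideas from Feldman's work on SQ learning and evolvability \cite{F12}: simulating an SQ algorithm on the current hypothesis, and learning by repeatedly correcting a real-valued approximation.

\begin{theorem}\label{thm:sq}
\begin{enumerate}
\item[(i)] If an SQ algorithm with $M$ queries of tolerance $\tau$ has error $\eps$, then every $\delta$-equilibrium of the label CLM satisfies
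\[
\E\|\w_T-f\|^2\le4\eps+\frac{128M^2}{\tau^4N}+N\delta .
\]
\item[(ii)] If the class is $(\eps,\delta_0)$-crowdsourceable, then for every $\gamma\in(0,1]$ some SQ algorithm with $\lceil1/(\gamma\delta_0^2)\rceil+2$ queries of tolerance $\gamma\delta_0/4$ has error $\eps+\gamma$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) We give an update rule that uses no prior. Given $\w$, run the algorithm, answering its queries $\phi_1,\dots,\phi_M$ as if labels were $\pm1$ with conditional mean $\w(x)$. Let $h$ be its output, and let $g_j(x)=(\phi_j(x,1)-\phi_j(x,-1))/2\in[-1,1]$. The $j$th answer is off by $\langle f-\w,g_j\rangle$. Fix $f$ and put
\[
\beta=\frac1M\sum_j\E\langle f-\w,g_j\rangle^2,
\]
where the expectation is over the algorithm's coins. Some answer is invalid with probability at most $M\beta/\tau^2$. As in Proposition~\ref{prop:sq}, it follows that
\[
\E\|h-f\|^2=4\,\E\,\ell(h,f)\le4\eps+4M\beta/\tau^2 .
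\]
From her example $(x,y)$, the participant forms $\w'=\w+\alpha(y-\w(x))\frac1M\sum_jg_j(x)g_j$. This step has norm at most $2\alpha$, so
\[
\E\|\w'-f\|^2\le\|\w-f\|^2-2\alpha\beta+4\alpha^2 .
\]
For $\lambda\le1/2$ she takes $\alpha=2\lambda M/((1-\lambda)\tau^2)$ and posts $(1-\lambda)\w'+\lambda h$. We bound its expected excess risk by convexity. The terms in $\beta$ cancel, and what remains is at most
\[
(1-\lambda)\,r(\w)+4\lambda\eps+32\lambda^2M^2/\tau^4 .
\]
For $\lambda>1/2$ any bid meets this bound, since $r\le4$. Put $\lambda=1-(1-\eta)^2\le2\eta$, and apply Corollary~\ref{cor:rate} with $A=4\eps$, $n_i=1$ and $c=128M^2/\tau^4$.

(ii) For a prior $\nu$, let $C(x,x')=\operatorname{Cov}_\nu(f(x),f(x'))$, which we also view as an operator on $L^2(\mu)$. At the pair of examples $(x,y),(x',y')$, the joint law and the product law differ by $\mu(x)\mu(x')yy'C(x,x')/4$. So $D(\nu)=\frac12\E_{x,x'}|C(x,x')|$, and $4D(\nu)^2\le\tr C^2$.

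For any $\psi\in\reals^\X$ we have $C\preceq\E_\nu[(f-\psi)\otimes(f-\psi)]$, and in particular $C\preceq\E_\nu[f\otimes f]$. Hence
\[
\tr C^2\le\E_{f,g\sim\nu}\langle f-\psi,g\rangle^2\le\max_{g\in\Theta}\E_\nu\langle f-\psi,g\rangle^2,
\]
where $f$ and $g$ are independent in the middle term. By Theorem~\ref{thm:complete}(i) and \eqref{eq:kappa},
\[
\err(\nu)\le\eps+\frac1{4\delta_0^2}\max_{g\in\Theta}\E_\nu\langle f-\psi,g\rangle^2\qquad\text{for all }\nu .
\]
The minimax theorem for finite games now gives a distribution $\Lambda_\psi$ on pairs $(h,g)$, with $h:\O\to\A$ and $g\in\Theta$, such that for every $f\in\Theta$,
\begin{equation}\label{eq:winwin}
\E_{\Lambda_\psi}\E_{x\sim\mu}\,\ell\bigl(h(x,f(x)),f\bigr)\le\eps+\frac1{4\delta_0^2}\E_{\Lambda_\psi}\langle f-\psi,g\rangle^2 .
\end{equation}

Let $M=\lceil1/(\gamma\delta_0^2)\rceil$ and $\tau=\gamma\delta_0/4$. The algorithm starts from $\psi_1=0$. At step $j\le M$ it draws $(h_j,g_j)\sim\Lambda_{\psi_j}$ and queries $yg_j(x)$. This gives an estimate $\hat\beta_j$ of $\beta_j=\langle f-\psi_j,g_j\rangle$, and it sets $\psi_{j+1}=\psi_j+\hat\beta_jg_j$. Since $\|g_j\|=1$,
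\[
\|f-\psi_{j+1}\|^2=\|f-\psi_j\|^2-\beta_j^2+(\hat\beta_j-\beta_j)^2 .
\]
Summing and using $\|f\|=1$ gives $\frac1M\sum_j\beta_j^2\le1/M+\tau^2$.

Finally the algorithm draws $j$ uniformly and $x\sim\mu$. It uses two more queries to estimate the errors of the classifiers $h_j(x,1)$ and $h_j(x,-1)$, and outputs the one that looks better. By \eqref{eq:winwin} its expected error is at most $\eps+(1/M+\tau^2)/(4\delta_0^2)+2\tau\le\eps+\gamma$.
\end{proof}

With one turn per participant and bids on a grid of mesh $\gamma$, the label CLM is a finite game with payments in $[-4,4]$. Its $\delta$-equilibria are $(\delta+4\gamma)$-equilibria of the unrestricted game. So the following three properties of a family of classes are equivalent, where each is required for all $\eps>0$ and ``polynomial'' refers to the size parameter and $1/\eps$:
\begin{itemize}
\item some mechanism guarantees error $\eps$ in all $\delta$-equilibria, with $1/\delta$ polynomial;
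\item the label CLM, answering $\operatorname{sign}\w_T$, does so with $N$ and $1/\delta$ polynomial;
\item some SQ algorithm has error $\eps$, with $M$ and $1/\tau$ polynomial.
\end{itemize}

\paragraph{The cost of looking ahead.} Theorem~\ref{thm:transfer} transfers one-step guarantees. It does not say that a strategic crowd does as well as a myopic one, and we end by showing that this can fail even when $\delta=0$. Let $\mu$ be uniform on $\mathbb F_2^n$, let $f$ be uniform over the functions $x\mapsto\pm(-1)^{a\cdot x}$, and give each participant one example.

\begin{proposition}\label{prop:wait}
Let $n+2\le N\le2^{n-1}$. One sweep of myopic bids in the label CLM gives $\E\,r(\w_T)\le2^{n+1-N}$. But there are a scheduler that ignores the bids, and an exact Nash equilibrium, with $\E\,r(\w_T)\ge1-N2^{1-n}$.
\end{proposition}
\begin{proof}
Given some examples, the posterior mean equals $f$ on the affine span of their inputs and is zero elsewhere. A myopic participant can compute it from the previous bid and her own example. There are fewer than $2^{n+1}$ affine hyperplanes, so $N$ inputs fail to span the space with probability at most $2^{n+1-N}$. This proves the first claim. It also shows that a myopic sweep earns the crowd at least $1/2$ in expectation.

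Let the scheduler call everyone once. Then, with probability $p=N2^{1-n}$, it calls everyone again in uniformly random order, and otherwise it closes. Consider the following profile. Everyone passes in the first sweep. If all have passed, everyone bids myopically in the second sweep, and otherwise everyone passes again.

A participant who passes in the first sweep has at most one bid left, and the myopic bid is then optimal. Her expected profit does not depend on her identity, because the order is random. It does not depend on her example, because translations of $\mathbb F_2^n$ and the sign flip preserve the prior. It is therefore at least $p/(2N)=2^{-n}$. If she instead bids in the first sweep, nobody else ever moves. Her profits then telescope to at most the value of her own example, which is $2^{-n}$. So the profile is a Nash equilibrium, and $\w_T=0$ with probability at least $1-p$.
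\end{proof}

This equilibrium relies on a threat off the path of play, and we do not claim that it is sequential. Theorem~\ref{thm:labels} with $V=L^2(\mu)$ bounds the excess risk of every Nash equilibrium by $2^n/N$. The crowd size needed to guarantee excess risk $1/2$ in every equilibrium is therefore $\Theta(2^n)$, although $n+2$ myopic participants achieve it.

\end{document}
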